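# Item Quality Control without Anchor Items: Shared Preknowledge, Identifiability, and Optimal Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A test item can look easier because it has leaked or because the examinees have become more able. Monitoring procedures usually separate the two causes by means of anchor items known to be secure, or by assuming that most items are secure. We ask whether leakage can be measured when every item may have leaked and the items circulate together in unknown ways. We show that, on a long test, it can. Each examinee's set of known items may follow an arbitrary distribution, provided that the set is independent of ability and that some positive fraction of the examinees know no items, or learn items independently of one another. This fraction may be small, and neither its size nor its members need be known. We propose an estimator of all the leakage proportions that is uniformly consistent for a nonparametric ability distribution. For a normal population with unknown mean and variance, $J$ items and $N$ examinees, its maximal error is $O(\sqrt{\log J/N}+J^{-L})$ for every $L$. When $N$ is at most polynomial in $J$, this rate cannot be improved even with anchor items and a known population. Counterexamples show what fails without each structural assumption.

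## 1 Introduction

Testing programs reuse items and must therefore watch for leakage. The main obstacle is that the examinee population changes between administrations, so that a rise in an item's percent correct has two possible explanations.

Chen, Lee and Li (2022) develop a compound sequential procedure for monitoring an item pool. They adopt the preknowledge model of Lee and Lewis (2021), in which an examinee knows item $k$ with probability $\pi_k$, independently of ability and of the other items, and answers a known item correctly. To adjust for population change, they require each form to contain anchor items known not to have leaked. In their item response simulation, every administration uses up at least five never-exposed items for this purpose.

This paper asks whether those anchors are needed. We pose the question in a setting wider than theirs, because items tend to leak in batches. An examinee who has seen one item is then likely to have seen others, and harder items may be circulated more eagerly. Such sharing raises both the scores and the dependence among responses, which are the features normally used to learn about ability.

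Our answer has three parts. First, under almost unrestricted sharing, a long test identifies the ability distribution and all the leakage proportions, without any secure item (Theorem 1). Second, for a normal population, the lack of anchors does not affect the minimax rate, as long as the sample size is at most polynomial in the test length (Theorem 2). This is the main result. Third, in the original independent model, two items already give an explicit anchor-free monitoring statistic (Proposition 2).

The question is related to differential item functioning. There, a change is a shift of the logit, and a suitable shift of all items is the same as a shift of the population. Without further assumptions, only contrasts between items are identified (Bechger and Maris, 2015). Anchor-free methods therefore require enough unchanged items, through a minimal $L_1$ condition (Chen, Li, Ouyang and Xu, 2023) or a majority condition (Halpin, 2024). We use the different, multiplicative form that preknowledge takes, and we require no unchanged item.

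Models for preknowledge typically take the exposed items as known (Shu, Henson and Luecht, 2013), or posit one class of cheaters and one set of compromised items (Chen, Lu and Moustaki, 2022). Independent preknowledge is formally a guessing parameter. Its identification under equal discriminations and unknown difficulties is studied by Maris and Bechger (2009) and by San Martín, Rolin and Castro (2013), who fix one guessing parameter at zero. We know of no earlier identification result or rate for an unrestricted joint distribution of preknowledge.

Our method turns the problem into a blind deconvolution. The idea of separating the factors of a multivariate convolution by the zeros of its transform is due to Lane and Bates (1987). Gassiat, Le Corff and Lehéricy (2022) show that deconvolution with unknown noise is possible when the noise has independent components. Under the same assumption, Capitao-Miniconi and Gassiat (2023) estimate the radius of a spherical signal at a nearly parametric rate. In our problem, the components of the noise are dependent and the convolution holds only approximately. Our use of moments that are free of a nuisance distribution is in the spirit of functional differencing (Bonhomme, 2012), and our removal of the approximation error order by order resembles the iteration of Dhaene and Weidner (2023).

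Section 2 introduces the model and the estimator, and Section 3 gives the main results. Section 4 returns to independent preknowledge. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Leakage Model and Proposed Estimator

### 2.1 General Framework

We consider one administration, with $J$ items and $N$ independent examinees. The population and the pattern of leakage may differ freely from one administration to the next.

The items follow the two-parameter logistic model. Their parameters $(b_k,a_k)$ are known from calibration and lie in a fixed compact rectangle $\mathcal B\subset\mathbb R\times(0,\infty)$. An examinee of ability $\theta$ who has not seen item $k$ answers it incorrectly with probability
$$g_k(\theta)=\frac{1}{1+\exp(b_k+a_k\theta)}.$$

Each examinee has an ability $\theta\sim G$ and a set $B\subset\{1,\dots,J\}$ of items known in advance. We assume that $B\sim\mu$ is independent of $\theta$. We observe the responses $Y_k$, or equivalently the error indicators
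$$Z_k=1-Y_k=1_{\{k\notin B\}}Z_k^0,$$
where the $Z_k^0$ are independent Bernoulli$(g_k(\theta))$ variables given $(\theta,B)$. Let $P_{G,\mu}$ be the law of $(Z_1,\dots,Z_J)$. For a set $A$ of items, write $Z_A=\prod_{k\in A}Z_k$ and $g_A=\prod_{k\in A}g_k$. Then
$$E(Z_A)=\mu(B\cap A=\emptyset)\int g_A\,dG. \tag{1}$$
Both $G$ and $\mu$ are unknown. Our targets are the leakage proportions $\pi_k=\mu(k\in B)$.

For $\kappa\in(0,1)$, let $\mathcal M_\kappa$ consist of the distributions
$$\mu=\kappa\mu_0+(1-\kappa)\mu_1,$$
where $\mu_1$ is arbitrary and, under $\mu_0$, the events $\{k\in B\}$ are independent with probabilities at most $1-\kappa$. This class contains the model of Chen, Lee and Li (2022) with $\max_k\pi_k\le1-\kappa$. It also contains **every** $\mu$ under which at least a fraction $\kappa$ of the examinees have no preknowledge.

We need the form to cover three levels of difficulty. Fix $c_0>0$ and three distinct points $(b_r^*,a^*)\in\mathcal B$, $r=1,2,3$, and put $\eta=J^{-c_0}$.

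**Condition A.** The form contains disjoint groups $I_1,I_2,I_3$ of $n=\lceil\eta^{-2}\rceil$ items each, such that the parameters of every item in $I_r$ are within distance $\eta$ of $(b_r^*,a^*)$.

These groups are not anchors, as their items may have leaked like any others. If the item parameters are drawn independently from a density bounded below on a rectangle, as in Study II of Chen, Lee and Li (2022), then of order $J\eta^2$ items fall near each reference point. Condition A then holds with probability tending to one for any $c_0<1/4$. The same is true of Rasch forms whose difficulties have a density bounded below on an interval.

### 2.2 Proposed Estimator

Let $V_r=n^{-1}\sum_{k\in I_r}Z_k$ be an examinee's error rate in group $r$. Define
$$s_r(B)=\frac{|I_r\setminus B|}{n},\qquad h_r(\theta)=\frac1{1+\exp(b_r^*+a^*\theta)}.$$
On a long form, $V_r$ is close to $s_r(B)h_r(\theta)$.

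For $x\in[0,1]^3$ and $z\in\mathbb C^3$ with positive real parts, write $x^z=\prod_rx_r^{z_r}$, with $0^{z_r}=0$. Independence of $B$ and $\theta$ suggests that
$$E(V^z)\approx\int s(B)^z\,d\mu\ \int h(\theta)^z\,dG. \tag{2}$$
For real $z$, the two factors are confounded. For complex $z$, the second factor can vanish, and leakage cannot remove such a zero from the product. We therefore match moments of complex order.

Let $K_q=\{z\in\mathbb C^3:\operatorname{Re}z_r\ge1,\ |z_r|\le q,\ r=1,2,3\}$. For two laws on $\{0,1\}^J$, define
$$\Delta(P,P')=\sum_{q=1}^\infty2^{-q}\sup_{z\in K_q,\ |A|\le q}\big|E_P(Z_AV^z)-E_{P'}(Z_AV^z)\big|.$$

> **Algorithm 1** (Anchor-free estimation).
>
> **Input:** the responses, the item parameters, the groups $I_1,I_2,I_3$, and a class $\mathcal G$ of ability distributions.
>
> 1. Compute the empirical law $\hat P$ of the error patterns and the item error rates $\bar Z_k$.
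> 2. Choose $(\hat G,\hat\mu)$ to minimize $\Delta(P_{G,\mu},\hat P)$ to within $1/N$, over $G\in\mathcal G$ and all distributions $\mu$.
>
> **Output:** $\hat\pi_k=\max\{0,\,1-\bar Z_k/\int g_k\,d\hat G\}$, $k=1,\dots,J$.

The algorithm does not use $\kappa$, and it does not try to decide which examinees have preknowledge.

## 3 Theoretical Properties

For an estimator $\tilde\pi$, define the risk
$$\mathcal R(\tilde\pi)=\sup_{G\in\mathcal G,\ \mu\in\mathcal M_\kappa}E\max_{k\le J}|\tilde\pi_k-\pi_k|.$$
Constants below may depend on $\mathcal B$, $\mathcal G$, $\kappa$, $c_0$ and the reference points. They do not depend on $N$, $J$ or the form.

### 3.1 When the Population is Nonparametric

**Theorem 1.** *Let $\mathcal G$ be a weakly compact set of atomless distributions on $\mathbb R$. Then $\mathcal R(\hat\pi)\to0$ as $J\to\infty$ and $N/\log J\to\infty$, uniformly over forms satisfying Condition A.*

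For example, $\mathcal G$ may consist of all distributions whose density and second moment are bounded by a given constant.

The reason is geometric. Examinees without preknowledge have $\log V$ near the curve $\theta\mapsto\log h(\theta)$. A set $B$ translates this curve by $\log s(B)$, and two different translates meet in at most one point. A given pattern of preknowledge can thus imitate higher ability for examinees at one ability level only, and that level has probability zero.

### 3.2 When the Population is Normal

Now let $\mathcal G=\{N(m,\sigma^2):m\in[\underline m,\overline m],\ \sigma\in[\underline\sigma,\overline\sigma]\}$, where $\underline m<\overline m$ and $0<\underline\sigma\le\overline\sigma$. The case $\sigma=1$ is the population model of Chen, Lee and Li (2022).

**Theorem 2.** *Suppose that Condition A holds.*

*(a) For every $L>0$ there is a constant $C_L$ such that*
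$$\mathcal R(\hat\pi)\le C_L\Big(\sqrt{\frac{\log J}{N}}+J^{-L}\Big).$$

*(b) There is $c>0$ such that every estimator $\tilde\pi$ satisfies*
$$\mathcal R(\tilde\pi)\ge c\min\Big\{1,\sqrt{\frac{\log J}{N}}\Big\}\qquad\text{and}\qquad\mathcal R(\tilde\pi)\ge c\,5^{-J}.$$
*The first bound remains true when $G$ is known and half of the items are known anchors.*

Hence the minimax rate is $\sqrt{\log J/N}$ whenever $\log J\le N\le J^M$, for any fixed $M$. In this range, the rate is unaffected by the unknown population, the missing anchors and the $2^J-1$ free parameters of $\mu$. Note also that the term $J^{-L}$ is far smaller than $J^{-1/2}$, the precision with which a single examinee can be measured.

**Remark 1** (Detection). Suppose that pre-change items have $\pi_k=0$ and post-change items have $\pi_k\ge\underline\pi$. By Markov's inequality, $\{k:\hat\pi_k>\underline\pi/2\}$ is exactly the set of post-change items on the form, except with probability at most $2\mathcal R(\hat\pi)/\underline\pi$. The same quantity bounds the expected false discovery and false non-discovery proportions among the administered items.

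### 3.3 Necessity of the Assumptions

Call two models *confounded* if they give the same law of responses while their values of $\pi_k$ differ, for every $k$, by at least a positive constant that does not depend on $J$. No estimator is consistent under both.

**Proposition 1.** *Confounded models exist for every $J$ under each of the following relaxations.*

*(a) The distribution $\mu$ is unrestricted.*

*(b) The set $B$ may depend on $\theta$, although $P(B=\emptyset)\ge\kappa$.*

*(c) Condition A is dropped, and all items have the same parameters.*

*(d) The ability distribution may have atoms.*

*In (a) and (b), both populations can be taken normal with variance one.*

## 4 Monitoring Statistic under Independent Preknowledge

In the original model, short forms suffice and the calculation is explicit. Let $G=N(m,1)$, and let the events $\{k\in B\}$ be independent with $\pi_k<1$. Write $E_m$ for integration against $N(m,1)$, and let $\xi_k(m)=1-E_mg_k$ be the pre-change percent correct. By (1), the leakage proportions cancel in
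$$\sum_{j<l}\log\frac{E(Z_jZ_l)}{E(Z_j)E(Z_l)}=\sum_{j<l}\log\frac{E_m(g_jg_l)}{E_mg_j\,E_mg_l}=:\Lambda(m).$$
This is the factorization behind classical corrections for guessing (Carroll, 1945). Let $\hat\Lambda$ be the sample version of the left side. Let $\hat m$ solve $\Lambda(\hat m)=\hat\Lambda$, with $\hat m=0$ if there is no solution.

**Proposition 2.** *Fix $J\ge2$. Then $\Lambda'>0$ on $\mathbb R$. As $N\to\infty$,*
$$\frac{\sqrt N\,\{\bar Y_k-\xi_k(\hat m)-\pi_k(1-\xi_k(m))\}}{\hat\sigma_k}\to N(0,1)$$
*in distribution, where $\hat\sigma_k^2$ is the plug-in sample variance of*
$$Y_k-\frac{\xi_k'(m)}{\Lambda'(m)}\sum_{j<l}\Big\{\frac{Z_jZ_l}{E(Z_jZ_l)}-\frac{Z_j}{E(Z_j)}-\frac{Z_l}{E(Z_l)}\Big\}. \tag{3}$$

Thus $\sqrt N\{\bar Y_k-\xi_k(\hat m)\}/\hat\sigma_k$ is asymptotically standard normal for a pre-change item, even when all other items have leaked. After a change, its shift has the same form as that of the standardized item residual of Chen, Lee and Li (2022). Like their statistics, these are correlated across items. The cancellation fails when items are shared, which is why Section 3 needs a different argument.

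## 5 Concluding Remarks

We have shown that secure items are not needed to tell leakage from population change on a long test. Their role can be played by the independence of preknowledge and ability, together with an unidentified fraction of examinees who do not take part in the sharing. Proposition 1(b) shows where anchors remain useful: access that depends on ability can imitate a better population exactly.

Theorems 1 and 2 describe what the data determine, and they do not yet give an operational method. Step 2 of Algorithm 1 ranges over distributions on $2^J$ sets. The constant $C_L$ comes from a compactness argument and may be very large, and we have not studied the estimator numerically.

Three questions are left open. The first is the rate for a nonparametric population. The second is the exact order of the error as $N\to\infty$, which Theorem 2 places between $5^{-J}$ and every power of $1/J$. The third is how to control the posterior compound risk of the whole pool under shared preknowledge, since Remark 1 concerns only unconditional error rates on the administered form.

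## Appendix: Proof of Theoretical Results

The letters $c$ and $C$ denote positive constants that may change from line to line. For $R\ge0$, let $\Omega_R=\{z\in\mathbb C^3:\operatorname{Re}z_r>R,\ r=1,2,3\}$. Products of vectors are taken coordinatewise.

Put $t_k=1_{\{k\notin B\}}$. Then
$$V_r=s_r(B)h_r(\theta)+W_r,\qquad W_r=\frac1n\sum_{k\in I_r}t_k\{Z_k^0-h_r(\theta)\}.$$
The derivatives of $g_k(\theta)$ in $(b_k,a_k)$ are bounded on $\mathcal B$, uniformly in $\theta$. Hence $\sup_\theta|g_k-h_r|\le C\eta$ for $k\in I_r$. Since $n\ge\eta^{-2}$, Hoeffding's inequality gives, for every integer $L\ge1$,
$$E(|W|^L\mid\theta,B)\le C_L\eta^L. \tag{4}$$

### A.1 Sampling Error

**Lemma 1.** *For all $G\in\mathcal G$ and all $\mu$,*
$$E\,\Delta(P_{\hat G,\hat\mu},P_{G,\mu})+E\max_k|\bar Z_k-EZ_k|\le C\sqrt{\log J/N}.$$

*Proof.* The functions $Z_AV^z$ have modulus at most one. On the convex set $K_q$, their derivatives in $z_r$ are bounded by $\sup_{0<x\le1}|x\log x|<1$. The class with $|A|\le q$ and $z\in K_q$ therefore has sup-norm covering numbers $\mathcal N(\epsilon)\le(J+1)^q(Cq/\epsilon)^6$.

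By the entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1), the expected supremum of the sampling error over this class is at most
$$\frac C{\sqrt N}\int_0^1\sqrt{1+\log\mathcal N(\epsilon)}\,d\epsilon\le C\sqrt{\frac{q\log J}N}.$$
Summing over $q$ bounds $E\Delta(\hat P,P_{G,\mu})$. Step 2 of Algorithm 1 gives $\Delta(P_{\hat G,\hat\mu},P_{G,\mu})\le2\Delta(\hat P,P_{G,\mu})+1/N$. The bound for the $\bar Z_k$ follows from Hoeffding's inequality. ∎

By compactness of $\mathcal B\times\mathcal G$, we have $\int g_k\,dG\ge c$. Thus (1) gives
$$|\hat\pi_k-\pi_k|\le C|\bar Z_k-EZ_k|+C\Big|\int g_k\,d(\hat G-G)\Big|. \tag{5}$$

### A.2 Proof of Theorem 1

**Lemma 2.** *Take a sequence of forms satisfying Condition A with $J\to\infty$. Let $G_J,G_J'\in\mathcal G$, let $\mu_J\in\mathcal M_\kappa$, and let $\mu_J'$ be arbitrary. Suppose that $\Delta(P_{G_J,\mu_J},P_{G_J',\mu_J'})\to0$. Then, along a subsequence, $G_J$ and $G_J'$ have the same weak limit, and the law of $s(B)$ under $\mu_J$ converges to a law $\nu$ with an atom in $(0,1]^3$.*

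*Proof.* Pass to a subsequence along which $G_J\to G$, $G_J'\to G'$, and the two laws of $s(B)$ converge to $\nu$ and $\nu'$. Under the product component of $\mu_J$, each $s_r(B)$ has mean in $[\kappa,1]$ and variance at most $1/n$. These means converge along a further subsequence. Hence $\nu\{s^0\}\ge\kappa$ for some $s^0\in[\kappa,1]^3$.

By (4), the two laws of $V$ converge to the laws $Q$ and $Q'$ of $s\,h(\theta)$ under $\nu\otimes G$ and $\nu'\otimes G'$. Since $\Delta\to0$, we have $\int x^z\,dQ=\int x^z\,dQ'$ for all vectors $z$ of positive integers. The measures $x_1x_2x_3\,dQ$ and $x_1x_2x_3\,dQ'$ thus have the same moments. So $Q=Q'$ on $(0,1]^3$.

We claim that, for $s\ne s^0$, at most one $\theta$ satisfies $s\,h(\theta)=s^0h(\theta')$ for some $\theta'$. There is none if some $s_r=0$. Otherwise put $x=e^{a^*\theta}$, $x'=e^{a^*\theta'}$, $d_r=e^{-b_r^*}$ and $\rho_r=s_r^0/s_r$. As $h_r=d_r/(d_r+x)$, the equation reads
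$$x'=\rho_rx+(\rho_r-1)d_r,\qquad r=1,2,3.$$
If these affine functions agree at two values of $x$, they are identical. The $\rho_r$ then have a common value, which must be one because the $d_r$ are distinct. This proves the claim.

For a Borel set $T\subset\mathbb R$, let $\Gamma_T=\{s^0h(\theta):\theta\in T\}$. Since $G$ and $G'$ are atomless, the claim and Fubini's theorem give
$$\nu\{s^0\}G(T)=Q(\Gamma_T)=Q'(\Gamma_T)=\nu'\{s^0\}G'(T).$$
Taking $T=\mathbb R$ gives $\nu'\{s^0\}=\nu\{s^0\}>0$, and hence $G=G'$. ∎

The functions $g_k$ are uniformly bounded and uniformly Lipschitz, so weak convergence is uniform over them. Lemma 2 therefore implies the following. For every $\epsilon>0$ there are $\epsilon'>0$ and $J_0$ such that, if $J\ge J_0$, $\mu\in\mathcal M_\kappa$ and $\Delta(P_{G,\mu},P_{G',\mu'})<\epsilon'$, then $\max_k|\int g_k\,d(G-G')|<\epsilon$. Theorem 1 now follows from Lemma 1, Markov's inequality and (5). ∎

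### A.3 Proof of Theorem 2(a)

We use three lemmas. The first makes (2) precise, the second allows division by a transform that has zeros, and the third produces a zero that is informative about the population.

Write $\psi_{z,A}(B)=1_{\{A\cap B=\emptyset\}}s(B)^z$.

**Lemma 3.** *Fix integers $L,q\ge1$ and a compact set $K\subset\Omega_L$. Uniformly in $z\in K$, $|A|\le q$, $\theta$ and $B$,*
$$E(Z_AV^z\mid\theta,B)=g_A(\theta)h(\theta)^z\psi_{z,A}(B)+\sum_{l,A'}c_{l,A'}(\theta)\,\psi_{z-l,A'}(B)+O(\eta^L).$$
*The sum is over multi-indices $l$ with $1\le|l|<L$ and sets $A'$ with $|A'|<q+L$. The coefficients depend on $z$ and $A$ but not on $B$, and $\sum_{l,A'}|c_{l,A'}(\theta)|\le C\eta$.*

*Proof.* Since $\operatorname{Re}z_r>L$, the map $x\mapsto x^z$ is $C^L$ on $[0,1]^3$, uniformly in $z\in K$. Taylor's formula at $s(B)h(\theta)$ gives
$$V^z=\sum_{|l|<L}\binom zl h(\theta)^{z-l}s(B)^{z-l}W^l+O(|W|^L).$$
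Multiply by $Z_A$ and take conditional expectations. The remainder is $O(\eta^L)$ by (4), and $l=0$ gives the leading term.

For $p=|l|\ge1$, the product $W^l$ is an average over tuples $(k_1,\dots,k_p)$, where $k_j$ runs through a prescribed group $I_{r_j}$. One tuple contributes to $E(Z_AW^l\mid\theta,B)$ the quantity
$$1_{\{A'\cap B=\emptyset\}}\,E\Big[Z_A^0\prod_{j=1}^p(Z_{k_j}^0-h_{r_j})\,\Big|\,\theta\Big],\qquad A'=A\cup\{k_1,\dots,k_p\}.$$
The expectation does not involve $B$ and has modulus at most one. If $k_1\notin A\cup\{k_2,\dots,k_p\}$, it contains the factor $g_{k_1}-h_{r_1}=O(\eta)$. The remaining tuples form a fraction at most $(q+L)/n=O(\eta^2)$ of the total. Finally, $\binom zl h^{z-l}$ is bounded. ∎

The next lemma is a standard division inequality.

**Lemma 4.** *Let $\mathcal F$ be a family of holomorphic functions on $\Omega_R$ that is compact under locally uniform convergence and does not contain the zero function. For every compact $K\subset\Omega_R$, there are a compact $K'\subset\Omega_R$ and a constant $C$ such that*
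$$\sup_K|H|\le C\sup_{K'}|FH|$$
*for all $F\in\mathcal F$ and all holomorphic $H$ on $\Omega_R$.*

*Proof.* Fix $(z_0,F_0)\in K\times\mathcal F$. There is a direction $v$ for which $\zeta\mapsto F_0(z_0+\zeta v)$ does not vanish identically near $0$. Choose $\rho>0$ so that the disc $\{z_0+\zeta v:|\zeta|\le\rho\}$ lies in $\Omega_R$ and $F_0$ has no zero on its boundary.

For $(z,F)$ in a neighbourhood of $(z_0,F_0)$, the corresponding discs stay in a compact subset of $\Omega_R$, and $|F(z+\zeta v)|\ge c$ for $|\zeta|=\rho$. The maximum principle gives
$$|H(z)|\le c^{-1}\max_{|\zeta|=\rho}|(FH)(z+\zeta v)|.$$
Finitely many such neighbourhoods cover $K\times\mathcal F$. ∎

**Lemma 5.** *Let $G$ be normal. For a real polynomial $p$, put $F_p(z)=\int h(\theta)^zp(\theta)\,dG$. Let $\nu$ be a law on $[0,1]^3$ with an atom at $s^0\in(0,1]^3$, and put $S_\nu(z)=\int s^z\,d\nu$. For every nonconstant $p$ and every $R>0$, there is $z\in\Omega_R$ with*
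$$F_1(z)=0,\qquad F_p(z)\ne0,\qquad S_\nu(z)\ne0.$$

*Proof.* We make two points of stationary phase cancel each other.

*Step 1: the phase.* Use the variable $x=e^{a^*\theta}$, so that $h_r=d_r/(d_r+x)$ as in Lemma 2. Let $\gamma$ be the lognormal density of $x$. Put $\Pi(x)=\prod_r(d_r+x)$ and $U(x)=\sum_r\log h_r$. The function $U$ is negative and strictly decreasing on $(0,\infty)$.

For $\omega\in\mathbb R^3$, let $\Phi(x)=\sum_r\omega_r\log h_r$. By partial fractions, $\omega\mapsto\Pi\Phi'$ is a linear bijection from $\mathbb R^3$ onto the polynomials of degree at most two. Given $0<x_1<x_2$, define $\omega=\omega(x_1,x_2)$ by
$$\Phi'(x)=\beta\,\frac{(x-x_1)(x-x_2)}{\Pi(x)},\qquad\beta=2\pi\Big/\int_{x_1}^{x_2}\frac{(x-x_1)(x_2-x)}{\Pi(x)}\,dx.$$
Then $\Phi(x_1)-\Phi(x_2)=2\pi$ and $\Phi''(x_j)=(-1)^j\beta(x_2-x_1)/\Pi(x_j)$.

*Step 2: the choice of $x_1$ and $x_2$.* Fix $y\in\mathbb R^3\setminus\{0\}$. We can write $\omega\cdot y=\beta\,\ell\big((x-x_1)(x-x_2)\big)$, where $\ell$ is a nonzero linear functional on the polynomials of degree at most two. The polynomials $(x-x_0)^2$ with $x_0>0$ span this space, so $\ell((x-x_0)^2)\ne0$ for some $x_0>0$. As $x_1,x_2\to x_0$, we have $\beta\to\infty$.

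Thus $\omega\cdot y$ is a nonconstant real-analytic function on the connected set $\{0<x_1<x_2\}$. It takes values in $2\pi\mathbb Z$ only on a Lebesgue null set. Define
$$\mathcal E=\{s\in(0,1]^3:\omega\cdot(\log s-\log s^0)\in2\pi\mathbb Z\}.$$
By Fubini's theorem, $\nu(\mathcal E\setminus\{s^0\})=0$ for almost every $(x_1,x_2)$. Also, $p_1\ne p_2$ for almost every pair, where $p_j=p((\log x_j)/a^*)$.

Put $\alpha_j=\Pi(x_j)^{1/2}\gamma(x_j)$ and
$$\zeta_0=\frac{\log(\alpha_2/\alpha_1)-\mathrm i\pi/2}{U(x_1)-U(x_2)}.$$
If $x_2\in(1,2)$ and $x_1\to0$, the denominator stays in $(0,-U(2))$, while $\alpha_1\to0$ and $\alpha_2$ is bounded below. So $\operatorname{Re}\zeta_0>R$ on a nonempty open set of pairs. Fix a pair in this set that has both of the almost-everywhere properties above.

*Step 3: the zeros.* We use the stationary phase formula (Hörmander, 1990, Theorem 7.7.5). If $f$ is smooth and supported in a small neighbourhood of a nondegenerate critical point $x_j$ of $\Phi$, then as $\lambda\to\infty$,
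$$\int e^{\mathrm i\lambda\Phi}f\,dx=\Big(\frac{2\pi}{\lambda|\Phi''(x_j)|}\Big)^{1/2}e^{\mathrm i\lambda\Phi(x_j)+\mathrm i\frac\pi4\operatorname{sgn}\Phi''(x_j)}f(x_j)+O(\lambda^{-1}).$$
The error is uniform over families of such $f$ whose derivatives of each order are uniformly bounded.

Let $\mathbf 1=(1,1,1)$. Then
$$F_p(\zeta\mathbf 1+\mathrm i\lambda\omega)=\int_0^\infty e^{\mathrm i\lambda\Phi(x)}e^{\zeta U(x)}\,p\big((\log x)/a^*\big)\gamma(x)\,dx.$$
The amplitude and its derivatives vanish faster than any power of $x$ at $0$ and of $1/x$ at $\infty$, locally uniformly in $\zeta\in\mathbb C$. Away from $x_1$ and $x_2$, the function $1/\Phi'$ and its derivative are $O(1+x)$. After a smooth partition of unity, one integration by parts shows that this region contributes $O(\lambda^{-1})$.

Let $\lambda\to\infty$ through the integers, so that $e^{\mathrm i\lambda\Phi(x_1)}=e^{\mathrm i\lambda\Phi(x_2)}$. Locally uniformly in $\zeta$,
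$$\Big(\frac{\lambda\beta(x_2-x_1)}{2\pi}\Big)^{1/2}e^{-\mathrm i\lambda\Phi(x_1)}F_p(\zeta\mathbf 1+\mathrm i\lambda\omega)\ \to\ e^{-\mathrm i\pi/4}p_1\alpha_1e^{\zeta U(x_1)}+e^{\mathrm i\pi/4}p_2\alpha_2e^{\zeta U(x_2)}.$$
The same holds for $F_1$, with $p_1$ and $p_2$ replaced by one. In that case the limit vanishes at $\zeta_0$ and is not identically zero. By Hurwitz's theorem, for large $\lambda$ there are $\zeta_\lambda\to\zeta_0$ such that $z_\lambda=\zeta_\lambda\mathbf 1+\mathrm i\lambda\omega$ lies in $\Omega_R$ and $F_1(z_\lambda)=0$.

For $F_p$, the limit at $\zeta_0$ equals $e^{-\mathrm i\pi/4}(p_1-p_2)\alpha_1e^{\zeta_0U(x_1)}\ne0$. Hence $F_p(z_\lambda)\ne0$ for all large $\lambda$.

*Step 4: the atom.* Suppose that $S_\nu(z_\lambda)=0$ for all large $\lambda$. Since $\zeta_\lambda\to\zeta_0$ and $\operatorname{Re}\zeta_0>0$, dominated convergence gives
$$\int_{(0,1]^3}(s_1s_2s_3)^{\zeta_0}\,e^{\mathrm i\lambda\omega\cdot(\log s-\log s^0)}\,d\nu\to0.$$
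As in Wiener's lemma on atoms, average over $\lambda=1,\dots,M$ and let $M\to\infty$. The averaged exponential is bounded by one and converges to $1_{\mathcal E}(s)$. By Step 2, we obtain $(s_1^0s_2^0s_3^0)^{\zeta_0}\nu\{s^0\}=0$, a contradiction. So some $z_\lambda$ has all three properties. ∎

**Proof of part (a).** Write $\vartheta=(m,\sigma)$ and $G_\vartheta=N(m,\sigma^2)$, and fix an integer $L\ge1$. We show that there are $C$ and $J_0$ such that
$$|\vartheta-\vartheta'|\le C\big\{\Delta(P_{G_\vartheta,\mu},P_{G_{\vartheta'},\mu'})+\eta^L\big\} \tag{6}$$
for all $J\ge J_0$, all admissible $\vartheta$ and $\vartheta'$, all $\mu\in\mathcal M_\kappa$ and all $\mu'$.

This suffices. Indeed, $\|G_\vartheta-G_{\vartheta'}\|_{TV}\le C|\vartheta-\vartheta'|$, so (5), (6) and Lemma 1 give the asserted bound with $\eta^L=J^{-c_0L}$ in place of $J^{-L}$. The integer $L$ is arbitrary, and the cases $J<J_0$ are absorbed in the constant.

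Suppose that (6) fails. Then there is a sequence of forms and of pairs of models, with $J\to\infty$, for which $\delta=|\vartheta-\vartheta'|$ satisfies
$$\Delta+\eta^L=o(\delta). \tag{7}$$
We suppress the index of the sequence. Since $\delta$ is bounded, $\Delta\to0$. By Lemma 2, we may assume that $\vartheta$ and $\vartheta'$ have a common limit $\vartheta_0$, and that the law of $s(B)$ under $\mu$ tends to a law $\nu$ with an atom in $(0,1]^3$. We may also assume that $(\vartheta-\vartheta')/\delta$ tends to a unit vector $e$.

Define
$$F(z,A)=\int g_Ah^z\,dG_\vartheta,\qquad S(z,A)=\int\psi_{z,A}\,d\mu.$$
Define $\tilde F$ and $\tilde S$ in the same way from $\vartheta'$ and $\mu'$, and let $H=(S-\tilde S)/\delta$. All these functions are holomorphic in $z\in\Omega_0$, where $|S|,|\tilde S|\le1$ and $|F-\tilde F|\le C\delta$.

Integrate Lemma 3 under the two models and subtract. The leading terms give
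$$\tilde F\,(S-\tilde S)+(F-\tilde F)\,S.$$
The correction terms give
$$\sum_{l,A'}\Big[(S-\tilde S)(z-l,A')\int c_{l,A'}\,dG_{\vartheta'}+S(z-l,A')\int c_{l,A'}\,d(G_\vartheta-G_{\vartheta'})\Big],$$
and the second summands add up to $O(\eta\delta)$. Dividing by $\delta$ and using (7), we find
$$\Big|\tilde F(z,A)H(z,A)+\frac{F(z,A)-\tilde F(z,A)}{\delta}S(z,A)\Big|\le C\eta\max_{l,A'}|H(z-l,A')|+o(1). \tag{8}$$
For each fixed $q$, this holds uniformly over $|A|\le q$ and over compact subsets of $\Omega_L$. The maximum is over the range in Lemma 3, and it is read as zero when $L=1$.

We next prove, by induction on $j=0,\dots,L$, that
$$\sup_{z\in K,\ |A|\le q}|H(z,A)|=O(\eta^{j-L})\quad\text{for every }q\text{ and every compact }K\subset\Omega_{jL}. \tag{9}$$
For $j=0$, this follows from $|H|\le2/\delta$ and (7).

Assume (9) for some $j<L$. If $z\in\Omega_{(j+1)L}$, then $z-l\in\Omega_{jL}$. So (8), together with (9) for $q+L$ in place of $q$, gives
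$$|\tilde FH|=O(\eta^{j+1-L})+O(1)=O(\eta^{j+1-L})$$
on compact subsets of $\Omega_{(j+1)L}$. The functions $\tilde F(\cdot,A)$ with $|A|\le q$ depend continuously on $\vartheta'$ and on at most $q$ points of $\mathcal B$, and they are positive at real $z$. They therefore lie in a fixed compact family that excludes the zero function. Lemma 4 yields (9) for $j+1$.

Taking $j=L$ shows that $H$ is locally bounded on $\Omega_{L^2}$, uniformly along the sequence. The right side of (8) therefore tends to zero on $\Omega_{L^2+L}$.

Now take $A=\emptyset$ and use the notation of Lemma 5 with $G=G_{\vartheta_0}$. The normal density is continuously differentiable in $\vartheta$ as a map into $L^1$, so
$$\tilde F\to F_1,\qquad(F-\tilde F)/\delta\to F_p,\qquad S\to S_\nu.$$
Here $p$ is the score in the direction $e$ at $\vartheta_0=(m_0,\sigma_0)$:
$$p(\theta)=e_1\frac{\theta-m_0}{\sigma_0^2}+e_2\frac{(\theta-m_0)^2-\sigma_0^2}{\sigma_0^3}.$$
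This polynomial is nonconstant. Since $H$ is bounded, (8) forces $F_p(z)S_\nu(z)=0$ at every zero $z$ of $F_1$ in $\Omega_{L^2+L}$. This contradicts Lemma 5 and proves (6). ∎

### A.4 Proof of Theorem 2(b)

For the first bound, fix $G$. Let only $M=\lfloor J/2\rfloor$ specified items leak, and note that $M\ge3$ under Condition A. In model $0$, these items leak independently, each with probability $u=(1-\kappa)/2$. In model $k$, the probability for the $k$th of them is raised to $u+\delta$, where $0<\delta\le u$.

These models belong to $\mathcal M_\kappa$, and their vectors $\pi$ are $\delta$-separated in the maximum norm. Even if every $B$ were observed, the Kullback–Leibler divergence of model $k$ from model $0$ would be at most $N\delta^2/\{u(1-u)\}$. Take $\delta=c\min\{1,\sqrt{\log J/N}\}$, with $c$ so small that this is at most $(\log M)/10$. By the Fano-type bound in Tsybakov (2009, Theorem 2.5), every estimator then errs by at least $\delta/2$ under one of the models, with probability bounded away from zero.

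For the second bound, let $\mu$ put mass $\kappa$ on $B=\emptyset$ and spread the remaining mass uniformly over all $2^J$ sets. Let $G$ have mean $\underline m$, and let $G'$ be $G$ shifted by $\delta$. Define a signed measure $\mu'$ of total mass one by
$$\mu'(B\cap A=\emptyset)=\mu(B\cap A=\emptyset)\,\frac{\int g_A\,dG}{\int g_A\,dG'}\qquad\text{for all }A.$$
Since $|(\log g_A)'|\le CJ$, the ratio is $1+O(J\delta)$ when $J\delta\le1$. By inclusion–exclusion, each point mass of $\mu'$ differs from that of $\mu$ by at most $C2^JJ\delta$.

For $\delta=c\,5^{-J}$ with $c$ small, this difference is at most $(1-\kappa)2^{-J}$. Then $\mu'$ is a probability distribution with $\mu'(B=\emptyset)\ge\kappa$, so $\mu'\in\mathcal M_\kappa$. By (1), $P_{G,\mu}=P_{G',\mu'}$. On the other hand, the case $A=\{k\}$ gives $|\pi_k-\pi_k'|\ge c\delta$. ∎

### A.5 Proof of Proposition 1

For (a) and (b), let $G=N(m,1)$ and $G'=N(m+\epsilon,1)$, with $\epsilon>0$ fixed. Then $\int g_k\,dG-\int g_k\,dG'\ge c$ for all $k$.

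(a) Let $\theta\sim G$, and let $B$ be the set of items answered correctly by an independent examinee from $G'$ who has no preknowledge. An error occurs exactly when both examinees would err, so the law of the responses is symmetric in $G$ and $G'$. Exchanging them changes $\pi_k$ from $1-\int g_k\,dG'$ to $1-\int g_k\,dG$.

(b) Take a maximal coupling $(\theta,\theta')$ of $G$ and $G'$. The two densities cross once, so $\theta'\ge\theta$. For small $\epsilon$, we also have $P(\theta'=\theta)\ge\kappa$. Given $(\theta,\theta')$, put each item in $B$ independently with probability $1-g_k(\theta')/g_k(\theta)$. The responses then have the same law as under $G'$ with no leakage. Yet $P(B=\emptyset)\ge\kappa$ and $\pi_k\ge E\{g_k(\theta)-g_k(\theta')\}\ge c$.

(c) Let $g_k=g$ for all $k$. Independent leakage with $\pi_k=1-\kappa$ under an atomless $G$ gives the same responses as no leakage under the image of $G$ by $\theta\mapsto g^{-1}(\kappa g(\theta))$. This image is also atomless.

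(d) Let $G$ and $G'$ be the point masses at $0$ and at $\epsilon>0$. Independent leakage with $\pi_k=1-g_k(\epsilon)/g_k(0)$ under $G$ gives the same responses as no leakage under $G'$. For small fixed $\epsilon$, all the $\pi_k$ lie in $[c,1-\kappa]$. ∎

### A.6 Proof of Proposition 2

Put $f_j=1-g_j$, so that $g_j'=-a_jf_jg_j$. Let $E^j$ and $E^{jl}$ denote expectation under $N(m,1)$ reweighted by $g_j$ and by $g_jg_l$, respectively. Since $\frac d{dm}E_m\varphi=E_m\varphi'$ for these integrands,
$$\frac d{dm}\log\frac{E_m(g_jg_l)}{E_mg_j\,E_mg_l}=a_j(E^jf_j-E^{jl}f_j)+a_l(E^lf_l-E^{jl}f_l).$$
Now $E^{jl}f_j=E^j(f_jg_l)/E^jg_l<E^jf_j$, because $f_j$ is strictly increasing and $g_l$ is strictly decreasing. The same holds with $j$ and $l$ exchanged. Hence $\Lambda'>0$.

It follows that $\hat m$ is consistent and is, with probability tending to one, a smooth function of sample moments. Also, $EY_k=\xi_k(m)+\pi_k(1-\xi_k(m))$. The delta method gives asymptotic normality, with the variance of (3) as the limiting variance.

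Since $\xi_k'>0$, the expression (3) is a multilinear polynomial in $Z_1,\dots,Z_J$ with nonzero quadratic coefficients. It is therefore nonconstant on $\{0,1\}^J$. Every response pattern has positive probability, so its variance is positive. The plug-in estimate of this variance is consistent, and Slutsky's theorem completes the proof. ∎
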